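# OPTIMAL CALIBRATION FOR BIASED POSITIVE-UNLABELED LEARNING WITHOUT AN INVERTIBLE LABELING MECHANISM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In biased Positive-Unlabeled (PU) learning, only some positive instances carry labels, and the chance of being labeled depends on the features. When this chance is a function of the class posterior, the posterior can be estimated by calibrating the naive PU classifier on $n_{cal}$ fully labeled observations. The existing error bound requires the map from the posterior to the labeling probability to have a Lipschitz inverse, and it gives fourth-root rates in both sample sizes. We remove invertibility altogether by calibrating a pair of scores. For every continuous or monotone mechanism, the mean absolute error of our estimator is, up to a universal constant, at most the optimal error for a *known* mechanism plus $n_{cal}^{-1/3}$. The additive term does not depend on how rough or oscillating the mechanism is. We prove lower bounds matching both terms and show that the result fails for merely measurable mechanisms. A polynomial-time variant loses a factor $(\log n_{cal})^{1/3}$ in the additive term.

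## 1 INTRODUCTION

### 1.1 MOTIVATION

PU data consist of confirmed positive cases and a pool of cases whose class is unknown (Bekker and Davis, 2020). Disease registries are a typical example, since a patient without a diagnosis may still be ill. The non-traditional classifier (NTC) of Elkan and Noto (2008) estimates the probability $s(\mathbf x)$ that an instance is labeled. This is the product of the class posterior $y(\mathbf x)$ and an unknown propensity score.

Under the Function of Posterior (FOP) assumption (Teisseyre et al., 2025), $s(\mathbf x)=w(y(\mathbf x))$ for an unknown function $w$. The PUCal method (Anonymous, 2027) learns $h=w^{-1}$ from a small labeled set and applies it to the NTC. With $n$ PU observations, its error is shown to be
$$\mathcal O\big(\|h'\|_\infty(\log n/n)^{1/4}+(\log n_{cal}/n_{cal})^{1/4}\big),\tag{1}$$
provided that the model classes have polynomial discrimination and are correctly specified.

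This leaves out natural mechanisms. For a linear propensity score, $\|h'\|_\infty=\infty$. If doubtful cases are sent for confirmation more often than obvious ones, $w$ may not be invertible at all. Then even the exact value of $s(\mathbf x)$ does not determine $y(\mathbf x)$.

Related results do not cover this situation. Coudray et al. (2023) bound the classification risk for a known propensity score. Reeve et al. (2021), whose work is closest to ours after PUCal, study the relation $s=w(y)$ in transfer learning and motivate it by PU data. They obtain nearly minimax classification rates for Hölder posteriors when $(w(t)-w(1/2))/(t-1/2)$ is bounded below by a positive constant. Xiang et al. (2026) report that two samples can give a faster rate than either alone when their regression functions are related by a known linear operator.

### 1.2 CONTRIBUTION

We use half of the calibration set to fit a rough estimate of $y$. The other half is used to fit a decision tree whose two inputs are this estimate and the NTC. Our main result, Theorem 2, is
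$$\mathbb E|\widehat y(\mathbf x)-y(\mathbf x)|\le C\big(\Omega(\alpha,\beta)+n_{cal}^{-1/3}\big).$$
Here $\alpha,\beta$ are the errors of the two scores, and $\Omega(\alpha,\beta)$ is the optimal error, up to constants, of a procedure that knows $w$. The scores may come from any learners, and the estimator uses none of $w,\alpha,\beta$. Theorem 3 shows that both terms are necessary.

For Lipschitz $h$ and a VC-subgraph model for $s$, the exponents in (1) become $1/2$ and $1/3$, with no assumption on a family of calibrators. These exponents are familiar from parametric and isotonic regression (Zhang, 2002). The new content is that the first term is optimal for each mechanism, and that the cost of not knowing the mechanism stays at $n_{cal}^{-1/3}$ over *all* continuous $w$. The reason is geometric: an approximate projection onto the graph of any continuous function, at resolution $1/K$, is computed by a tree with $\mathcal O(K)$ leaves.

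Several ingredients are borrowed. Learning from the outputs of fitted models is stacking (Wolpert, 1992). The quantity $\Omega$ is a modulus in the spirit of Donoho and Liu (1991), and Hanneke and Kpotufe (2024) use related moduli in transfer learning. Our geometric lemma builds an approximate Voronoi diagram (Har-Peled, 2001; Arya and Malamatos, 2002). The tree is fitted by the minimum distance method of Yatracos (1985).

## 2 BACKGROUND

### 2.1 BIASED PU LEARNING

Let $y\in\{0,1\}$ be the class and $s\le y$ the label indicator. Write $y(\mathbf x)=p(y=1|\mathbf x)\in(0,1)$ and $s(\mathbf x)=p(s=1|\mathbf x)$. The propensity score $e(\mathbf x)=p(s=1|\mathbf x,y=1)$ satisfies $s(\mathbf x)=y(\mathbf x)e(\mathbf x)$.

We observe two independent iid samples: $\mathcal D_{PU}$, with $n$ pairs $(\mathbf x_i,s_i)$, and $\mathcal D_{cal}$, with $n_{cal}$ pairs $(\mathbf x_i,y_i)$. Their common feature distribution is arbitrary. For convenience, $n_{cal}$ is a multiple of four. The symbol $E_{\mathbf x}$ averages over a test point, and $\mathbb E$ averages over all randomness. Unless stated otherwise, $C$ is a universal constant that may change between lines.

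Put $\phi(t)=\arcsin\sqrt t$ and $\rho(u,v)=|\phi(u)-\phi(v)|$. The Bernoulli laws with means $u,v$ have Hellinger affinity $\cos\rho(u,v)$, and
$$\max\{|u-v|,|\sqrt u-\sqrt v|\}\le\rho,\qquad \frac{4\rho^2}{\pi^2}\le1-\cos\rho\le\frac{\rho^2}2,\qquad \rho^2\le-2\log\cos\rho\le D_{KL}.\tag{2}$$
For $\alpha,\beta>0$, two possibly random scores $\widehat s,\widetilde y$ with values in $[0,1]$ are called *$(\alpha,\beta)$-accurate* if
$$\mathbb E\rho^2(\widehat s(\mathbf x),s(\mathbf x))\le\alpha^2,\qquad \mathbb E\rho^2(\widetilde y(\mathbf x),y(\mathbf x))\le\beta^2.$$
By (2), it suffices that $\alpha^2,\beta^2$ bound their excess cross-entropy risks.

### 2.2 ASSUMPTIONS ON LABELING MECHANISM

**Assumption (Regular FOP).** *We have $e(\mathbf x)=g(y(\mathbf x))$ for some $g:(0,1)\to(0,1)$, and $w(t)=tg(t)$ is continuous or monotone.*

This includes all strictly monotone $w$ considered by Anonymous (2027), as well as every continuous $g$.

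Let $\mu$ be the law of $y(\mathbf x)$. Define
$$\Gamma(u,v)=\frac{\rho^2(w(u),w(v))}{\alpha^2}+\frac{\rho^2(u,v)}{\beta^2},$$
$$\Omega(\alpha,\beta)=\sup\{\mathbb E|U-V|:\ V\sim\mu,\ \mathbb E\Gamma(U,V)\le1\},$$
where the supremum is over random pairs in $(0,1)^2$. The *modulus* $\Omega$ measures how far the posterior can move while $s$ and $y$ both stay within the accuracy of the scores. Section 4 evaluates it in examples.

Note that $\sqrt\Gamma$ is a metric and that $\Omega(\alpha,\beta)\le\beta$. Every pair with $V\sim\mu$ satisfies
$$\mathbb E|U-V|\le\max\{1,\mathbb E\Gamma(U,V)\}\,\Omega(\alpha,\beta).\tag{3}$$
Indeed, if $A=\mathbb E\Gamma(U,V)>1$, keep $U$ with probability $1/A$, independently, and otherwise replace it by $V$. In particular, $\Omega(A\alpha,A\beta)\le A^2\Omega(\alpha,\beta)$ for $A\ge1$.

## 3 LEARNING VIA CALIBRATION OF TWO SCORES

### 3.1 CALIBRATING A PAIR OF CLASSIFIERS

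Let $\mathcal T_k$ consist of the functions $T:[0,1]^2\to[0,1]$ computed by binary decision trees with at most $k$ leaves, constant leaf values, and splits of the form $z_1\le c$ or $z_2\le c$. For an integer $K\ge1$, put $[K]=\{1,\dots,K\}$, $\varepsilon=\pi/(2K)$ and $t_j=\sin^2((j-\frac12)\varepsilon)$. The first theorem provides a substitute for the inverse of $w$.

**Theorem 1.** *Assume Regular FOP. For all $\alpha,\beta,K$ there is a tree $T\in\mathcal T_{1000K}$ with values in $\{t_1,\dots,t_K\}$, depending only on $(w,\alpha,\beta,K)$, such that all $(\alpha,\beta)$-accurate scores satisfy*
$$\mathbb E|T(\widehat s(\mathbf x),\widetilde y(\mathbf x))-y(\mathbf x)|\le C\,\Omega(\alpha,\beta)+\pi/K.$$

The proof rests on the next lemma. A *block* is a set of consecutive integers. A *rectangle* in $\mathbb R\times[K]$ is the product of an interval $(a,a']$, possibly unbounded, and a block.

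**Lemma 1.** *Let $I_1,\dots,I_K$ be compact intervals with $I_j\cap I_{j+1}\ne\emptyset$. For $q=(a,b)\in\mathbb R\times[K]$, put*
$$d_j(q)=\max\{\operatorname{dist}(a,I_j),|b-j|\},\qquad d(q)=\min_jd_j(q).$$
*There are a partition of $\mathbb R\times[K]$ into at most $500K$ rectangles and a map $\ell$ into $[K]$, constant on each rectangle, such that $d_{\ell(q)}(q)\le27d(q)+1$ for every $q$.*

*Proof.* The functions $d_j$ and $d$ are 1-Lipschitz in the maximum norm. A *marker* is a triple $(H,b',j)$, consisting of an interval $H$ as above, a position $b'\in[K]$ and a label $j\in[K]$, such that
$$d_j(a,b')\le3d(a,b')+1\quad\text{for all }a\in H.\tag{4}$$
It *serves* $q=(a,b)$ if $a\in H$ and $|b-b'|\le6d(q)$. We construct markers of three types.

(i) For each $j$, take $((\min I_j-1,\max I_j+1],j,j)$. Here $d_j\le1$.

(ii) The union of all $I_j$ is an interval $[u_-,u_+]$. Choose $j_\pm$ with $u_\pm\in I_{j_\pm}$, and take $((-\infty,u_-],j_-,j_-)$ and $((u_+,\infty),j_+,j_+)$. Here $d_{j_\pm}=d$.

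(iii) For each $r\in\{1,2,4,\dots\}$ with $r\le K$, split $[K]$ into $\lceil K/r\rceil$ blocks $B$ of size at most $r$. Each $I_B=\bigcup_{j\in B}I_j$ is an interval. For each endpoint $u$ of $I_B$, cut $(u-2r,u+2r]$ into eight intervals $H$ of length $r/2$. If some $q_0=(a_0,b_0)$ satisfies
$$a_0\in H,\qquad|b_0-\min B|\le3r,\qquad d(q_0)\ge r,\tag{5}$$
choose one such point and take $(H,b_0,j)$, where $d_j(q_0)=d(q_0)$. Condition (4) holds because, for $a\in H$,
$$d_j(a,b_0)\le d(q_0)+r/2\le3(d(q_0)-r/2)\le3d(a,b_0).$$

There are at most $K+2+16\sum_r2K/r\le67K$ markers.

Every $q=(a,b)$ is served. If $d(q)<1$, the marker of type (i) at position $b$ serves it. If $d(q)>K$, then $a\notin[u_-,u_+]$, and a marker of type (ii) serves it. Otherwise, choose $r$ with $r\le d(q)<2r$, and let $B$ be the block at this scale containing a minimizer of $d_j(q)$.

- If $a\in I_B$, then $a\in I_j$ for some $j\in B$. Since $|b-j|\le d(q)+r\le2d(q)$, a marker of type (i) serves $q$.
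- If $a\notin I_B$, then $a$ is at distance less than $2r$ from an endpoint of $I_B$, and $q$ itself satisfies (5) for one of the intervals $H$. The corresponding marker therefore exists, and $|b-b_0|\le6r\le6d(q)$.

Fix an ordering of the markers by position. Assign $q=(a,b)$ to the first marker minimizing $|b-b'|$ among those with $a\in H$, and let $\ell(q)$ be its label. Then $|b-b'|\le6d(q)$, so $d(a,b')\le7d(q)$. By (4),
$$d_{\ell(q)}(q)\le6d(q)+21d(q)+1.$$

It remains to count rectangles. For fixed $a$, the integers assigned to a marker form a block, possibly empty. As $a$ increases, each marker becomes available at most once and ceases to be available at most once. Process simultaneous events one at a time, arrivals first. Each event changes at most three blocks: that of the marker and those of at most two neighbors. Starting a new rectangle whenever a block changes gives at most $1+6\cdot67K\le500K$ rectangles. □

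*Proof of Theorem 1.* Put
$$J_j=\{t\in(0,1):(j-1)\varepsilon\le\phi(t)\le j\varepsilon\},\qquad a(t)=\frac{\beta\phi(t)}{\alpha\varepsilon},\qquad b(t)=\max\{1,\lceil\phi(t)/\varepsilon\rceil\}.$$
If $\beta<\varepsilon$, the tree $T(z)=t_{b(z_2)}$ has error at most $\varepsilon+\beta\le\pi/K$. Assume now that $\beta\ge\varepsilon$.

Let $W=a\circ w$, and let $I_j$ be the closed convex hull of $W(J_j)$. Consecutive sets $J_j$ share a point, so Lemma 1 applies. Moreover,
$$\inf_{u\in J_j}|W(u)-W(v)|=\operatorname{dist}(W(v),I_j)\quad\text{for all }v\in(0,1).\tag{6}$$
For continuous $w$, this holds because $W(J_j)$ is an interval. For monotone $w$, either $v\in J_j$ or $W(v)$ lies weakly on one side of $W(J_j)$, and (6) follows in both cases.

Define $T(z)=t_{\ell(a(z_1),b(z_2))}$. A tiling of a planar rectangle by $N$ axis-parallel rectangles can be refined, by recursive axis-parallel cuts, into at most $2N$ rectangles (Berman et al., 2002; used for regression trees by Chatterjee and Goswami, 2021). Apply this after identifying each integer $b$ with $(b-1,b]$ and restricting the first coordinate to a bounded interval containing the range of $a(\cdot)$. The maps $a(\cdot)$ and $b(\cdot)$ are nondecreasing and left-continuous, so the cuts become splits in $z_1$ or $z_2$. Thus $T\in\mathcal T_{1000K}$.

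At the test point, write $V=y(\mathbf x)$, $q_0=(W(V),b(V))$, $q=(a(\widehat s(\mathbf x)),b(\widetilde y(\mathbf x)))$ and $j=\ell(q)$. Then $d(q_0)=0$ and
$$\|q-q_0\|_\infty\le R:=\frac\beta\varepsilon\Big(1+\frac{\rho(\widehat s(\mathbf x),w(V))}\alpha+\frac{\rho(\widetilde y(\mathbf x),V)}\beta\Big).$$
Since $R\ge1$, Lemma 1 gives $d_j(q_0)\le R+27R+1\le29R$.

By (6), there is $U\in J_j$ with $|W(U)-W(V)|\le30R$. To choose it measurably, take the first suitable element of a fixed sequence in $J_j$ whose image is dense in $W(J_j)$. We also have $\rho(U,V)\le(|j-b(V)|+1)\varepsilon\le30R\varepsilon$. Hence
$$\mathbb E\Gamma(U,V)\le2\,\mathbb E(30R\varepsilon/\beta)^2\le2\cdot90^2.$$
The claim follows from (3) and $|t_j-U|\le\varepsilon$. □

Theorem 1 leads to the following procedure.

**Step 1.** Split $\mathcal D_{cal}$ into halves $\mathcal D_1,\mathcal D_2$ of size $m$. Fit $\widehat s$ on $\mathcal D_{PU}$ and $\widetilde y$ on $\mathcal D_1$, using any learners. Put $z(\mathbf x)=(\widehat s(\mathbf x),\widetilde y(\mathbf x))$.

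**Step 2.** Let $k=1000\lceil m^{1/3}\rceil$ and $\Psi=\{2\cdot\mathbf 1\{T'>T''\}-1:T',T''\in\mathcal T_k\}$. With $z_i=z(\mathbf x_i)$, choose $\widehat T\in\mathcal T_k$ minimizing
$$\Delta(T)=\max_{\psi\in\Psi}\Big|\frac1m\sum_{(\mathbf x_i,y_i)\in\mathcal D_2}(y_i-T(z_i))\psi(z_i)\Big|.$$

**Step 3.** Return $\widehat y(\mathbf x)=\widehat T(z(\mathbf x))$.

### 3.2 ESTIMATION ERROR BOUNDS

The results of this section are proved in the Appendix.

**Theorem 2.** *Assume Regular FOP, and let the scores in Step 1 be $(\alpha,\beta)$-accurate. Then*
$$\mathbb E|\widehat y(\mathbf x)-y(\mathbf x)|\le C\big(\Omega(\alpha,\beta)+n_{cal}^{-1/3}\big).\tag{7}$$
*For fixed $(\alpha,\beta)$-accurate scores, with probability at least $1-\delta$, the error $E_{\mathbf x}|\widehat y(\mathbf x)-y(\mathbf x)|$ is at most the right side of (7) plus $C\sqrt{\log(1/\delta)/n_{cal}}$.*

The lower bounds start from a given pair $(g,\mu)$ and perturb it while changing its modulus by at most a constant factor. They apply to all estimators based on both samples. "Error" refers to the left side of (7).

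**Theorem 3.** *Fix $g$ as in Regular FOP, a law $\mu$ on $(0,1)$, and $\alpha,\beta>0$.*

*(a) Let $D\ge\max\{n\alpha^2,n_{cal}\beta^2\}$ be an integer. There are $2^D$ models with this same $g$ such that every estimator has error at least $\Omega(\alpha,\beta)/32$ in one of them. They share a feature distribution and a pair of $(\alpha,\beta)$-accurate scores, and their moduli are within a factor $5$ of $\Omega(\alpha,\beta)$. In these models, each of $s$ and $y$ is a logistic regression on $D+1$ fixed features.*

*(b) Suppose that $\mu$ dominates $\kappa>0$ times Lebesgue measure on some $[v_0,v_1]$, where $0<v_0<v_1<1$. For every integer $1\le k\le\lceil n_{cal}^{1/3}\rceil$, there are $2^k$ Regular FOP models, sharing the feature distribution and the function $s$, such that every estimator has error at least $c\sqrt{k/n_{cal}}$ in one of them. Their moduli are within a constant factor of $\Omega(\alpha,\beta)$, and their functions $w$ are strictly increasing if the given one is. The constants depend only on $\kappa,v_0,v_1$.*

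When $g,\alpha,\beta$ are known, the tree of Theorem 1 can be used directly with $K$ arbitrarily large. Together with part (a), this identifies $\Omega$ as the optimal error for a known mechanism. Part (b) shows that the term $n_{cal}^{-1/3}$ remains even when $s$ is known exactly.

To obtain rates, put $\Omega_D=\Omega(\sqrt{D/n},\sqrt{D/n_{cal}})$ for an integer $D\ge1$.

**Corollary 1.** *Assume Regular FOP, and let $\mathcal F,\mathcal G$ be known classes of $(0,1)$-valued functions.*

*(a) If $s\in\mathcal F$, $y\in\mathcal G$ and $|\mathcal F|,|\mathcal G|\le2^D$, an estimator that does not use $g$ has error at most*
$$C\big(\Omega_D+\min\{n_{cal}^{-1/3},\sqrt{D/n_{cal}}\}\big).$$

*(b) If $s\in\mathcal F$, $|\mathcal F|\le2^D$ and $w$ is strictly increasing, error $C(\Omega_D+n_{cal}^{-1/3})$ is attainable without a model for $y$.*

*(c) The bound in (a) also holds, with $D=\lceil p\log(n+n_{cal})\rceil$, when $\mathcal F\ni s$ and $\mathcal G\ni y$ are VC-subgraph classes of dimension at most $p$ with countable pointwise dense subclasses.*

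By Theorem 3, under its condition on $\mu$, the bounds in (a) and (b) are optimal up to constants over classes of the stated size. For (a), take $k=\min\{D,\lceil n_{cal}^{1/3}\rceil\}$. For (b), take $k=\lceil n_{cal}^{1/3}\rceil$.

**Remark 1 (regularity cannot be dropped).** Let $\mathbf x$ be uniform on $[N]$, where $N=2n_{cal}$. For $\tau\in\{0,1\}^N$, put
$$s(i)=0.1+\frac i{10N},\qquad y_\tau(i)=s(i)+0.2+0.5\tau_i.$$
Set $w_\tau(y_\tau(i))=s(i)$, and $w_\tau(t)=t/10$ elsewhere. FOP holds. Whenever $U\ne V$, we have $|w_\tau(U)-w_\tau(V)|\ge1/(10N)$, so $\Omega(\alpha,1)\le100N^2\alpha^2$. The scores $\widehat s=s$ and $\widetilde y\equiv1/2$ are $(\alpha,1)$-accurate for every $\alpha>0$. However, the test point is absent from $\mathcal D_{cal}$ with probability at least $1/2$. For uniform $\tau$, every estimator therefore has average error at least $1/8$. Thus (7) fails for general measurable $g$.

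### 3.3 A POLYNOMIAL-TIME METHOD FOR ESTIMATING THE TREE

We do not know how to carry out Step 2 efficiently. It can be replaced by an average of exponentially weighted medians of trees, described in Appendix A.4.

**Theorem 4.** *Under the assumptions of Theorem 2, there is an estimator with error at most*
$$C\big(\Omega(\alpha,\beta)+(\log n_{cal}/n_{cal})^{1/3}\big).$$
*It uses none of $g,\alpha,\beta$. Given the values of the two scores, it can be fitted and evaluated with a number of arithmetic operations and exponentials polynomial in $n_{cal}$.*

## 4 EXAMPLES

### 4.1 LABELING STRATEGIES

**Lipschitz inverse.** If $h=w^{-1}$ has a bounded derivative, (2) gives $\Omega(\alpha,\beta)\le\|h'\|_\infty\alpha$. We may then take $\widetilde y\equiv1/2$ and $\beta=1$. For $s\in\mathcal F$ as in Corollary 1(c), the estimator $\widehat s$ of Appendix A.3 yields error
$$\mathcal O\big(\|h'\|_\infty\sqrt{p\log n/n}+n_{cal}^{-1/3}\big),$$
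which improves both terms of (1).

**Nondecreasing propensity.** If $g$ is nondecreasing, considering $u>v$ and $u<v$ separately gives
$$|\sqrt{w(u)}-\sqrt{w(v)}|\ge\sqrt{g(v)}\,|\sqrt u-\sqrt v|\ge\sqrt{g(v)}\,|u-v|/2.$$
By (2) and the Cauchy–Schwarz inequality,
$$\Omega_D\le2\Big(E_{\mathbf x}\frac D{n\,e(\mathbf x)+n_{cal}}\Big)^{1/2}.$$
No lower bound on the propensity score is needed.

**Linear propensity.** If $g(t)=\lambda t$, then $|\sqrt{w(u)}-\sqrt{w(v)}|=\sqrt\lambda|u-v|$, so $\Omega_D\le\sqrt{D/(\lambda n+n_{cal})}$. This is strategy S4 of Anonymous (2027), for which (1) is infinite.

**A non-invertible mechanism.** Let $g(t)=1-t$, and let $\mu$ be uniform. Given $s(\mathbf x)$, the posterior takes two values symmetric about $1/2$ with equal probability. Every function of $s(\mathbf x)$ therefore has error at least $1/4$. We claim that
$$\Omega(\alpha,\beta)\asymp\sqrt{\alpha\beta}+\beta^{4/3}\qquad(\alpha\le\beta\le1).\tag{8}$$

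For the upper bound, take a feasible pair and put $A=|U-V|$ and $B=|V-1/2|$. On $\{A\le B\}$ we have $|w(U)-w(V)|=A|U+V-1|\ge AB$. Hence
$$\mathbb E[A\mathbf 1\{A\le B\}]\le\big(\mathbb E(B^2/\alpha^2+\beta^{-2})^{-1}\big)^{1/2}\le\sqrt{\pi\alpha\beta}.$$
Splitting at $A=\theta:=\beta^{2/3}$ gives $\mathbb E[A\mathbf 1\{A>B\}]\le\beta^2/\theta+\theta P(B<\theta)\le3\beta^{4/3}$.

For the lower bound, use two pairs, each with $U=V$ outside the indicated event. First take $U=1-V$ on $\{B\le\beta^{2/3}/4\}$. Second, if $\alpha\ge\beta^{5/3}$, put $\theta=\alpha/\beta$ and take $U=V+\beta/(8\sqrt\theta)$ on $\{B\le\theta/8\}$. This shift is at most $\theta/8$. Both pairs have $\mathbb E\Gamma\le C$, and their mean displacements have orders $\beta^{4/3}$ and $\sqrt{\alpha\beta}$. If $\alpha<\beta^{5/3}$, the first order dominates. Now (3) proves (8).

For example, if $D\asymp n_{cal}^{1/2}$ and $n\ge n_{cal}^{4/3}$, Corollary 1(a) gives error $\mathcal O(n_{cal}^{-1/3})$. Without PU data, Theorem 3(a) with $n=0$ and $\alpha=\beta=\sqrt{D/n_{cal}}$ gives a lower bound of order $n_{cal}^{-1/4}$. The PU sample improves the exponent although it does not determine the posterior.

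### 4.2 DISCUSSION

**Violations of FOP.** The proof of Theorem 2 uses only the distance between $\widehat s$ and $w(y)$. If FOP fails but $E_{\mathbf x}\rho^2(s(\mathbf x),w(y(\mathbf x)))\le\zeta^2$ for some $w$ as in the assumption, then (7) holds for that $w$ with $\alpha+\zeta$ in place of $\alpha$.

**Parametric calibrators.** A correctly specified parametric calibrator can converge faster than $n_{cal}^{-1/3}$. This advantage can be retained by applying Lemma 4 below to PUCal and $\widehat y$, on a held-out fraction of the calibration set. The resulting error is at most twice the smaller of their errors, plus $\mathcal O(n_{cal}^{-1/2})$.

The order $1/n_{cal}$ conjectured in Remark 1 of Anonymous (2027) is not attained for absolute error. With known $s\equiv1/4$ and with $y\equiv1/2$, Platt scaling has a bounded Hessian and returns the mean of the calibration labels. Its error has exact order $n_{cal}^{-1/2}$.

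## 5 CONCLUSIONS

Calibration in biased PU learning does not require an invertible labeling mechanism. With a second score, every continuous mechanism can be handled as accurately as if it were known, up to a constant factor and an unavoidable additive term $n_{cal}^{-1/3}$. The results are theoretical: the constants are large, and the running time in Theorem 4 is a polynomial of high degree. The lower bounds concern the worst classes of a given size, so particular classes may be easier. We leave open whether the logarithms in Corollary 1(c) and Theorem 4 can be removed.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A SUPPLEMENTARY MATERIAL

We write $\|f\|_1=E_{\mathbf x}|f(\mathbf x)|$ and identify a tree $T$ with the function $T(z(\mathbf x))$. Inside such norms, $y$ denotes the posterior.

### A.1 PROOF OF THEOREM 2

We first count the partitions made by trees, in the manner of Leboeuf et al. (2020). Let $\mathcal A=\{\{T>T'\}:T,T'\in\mathcal T_k\}$.

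**Lemma 2.** *The class $\{A\cap A':A,A'\in\mathcal A\}$ has VC dimension less than $80k$.*

*Proof.* Fix $N\ge2k$ points. By adding trivial splits, assume that each tree has exactly $k$ leaves. The assignment of points to leaves is determined by the shape of the tree, the split coordinates and the number of points in each leaf. Indeed, at any node, the possible sets sent to the left by a given coordinate are nested, so their cardinalities identify them. There are thus at most
$$4^k2^k\binom{N+k}k\le(16eN/k)^k$$
assignments.

Given assignments for two trees, the comparisons $T>T'$ are signs of $N$ linear forms in $2k$ leaf values. Sauer's lemma allows at most $(eN/(2k))^{2k}$ patterns. Hence $\mathcal A$ has at most $(8e^2N^2/k^2)^{2k}\le(8N/k)^{4k}$ traces, and the intersections have at most $(8N/k)^{8k}$. For $N=80k$, this is less than $2^N$. □

Condition on the scores. Let $P$ be the law of the pair consisting of $z(\mathbf x)$ and the class label, and let $P_m$ be its empirical version on $\mathcal D_2$. Put
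$$Z=\sup_{T\in\mathcal T_k,\ \psi\in\Psi}|(P_m-P)[(y-T)\psi]|.$$
Rational thresholds and leaf values suffice here and in Step 2, so measurability causes no difficulty.

The class $\mathcal A$ contains the whole square and the sets $\{T>\theta\}$. Write $T=\int_0^1\mathbf 1\{T>\theta\}\,d\theta$ and $\psi=2\mathbf 1_A-1$. Then $Z$ is at most three times the sum of the uniform deviations over the classes $\{A\cap A'\}$ and $\{A\times\{1\}\}$. A class of VC dimension $v$ has expected uniform deviation at most $C\sqrt{v/m}$ (Devroye and Lugosi, 2001, Chapters 3–4). Lemma 2 gives $\mathbb EZ\le C\sqrt{k/m}$.

For any $T\in\mathcal T_k$, take $\psi=2\cdot\mathbf 1\{\widehat T>T\}-1$. Then
$$\|\widehat T-T\|_1=P[(\widehat T-y)\psi]+P[(y-T)\psi]\le\Delta(\widehat T)+Z+\|T-y\|_1.$$
Also $\Delta(\widehat T)\le\Delta(T)\le\|T-y\|_1+Z$. Consequently,
$$\|\widehat T-y\|_1\le3\|T-y\|_1+2Z.$$
Use the tree of Theorem 1 with $K=\lceil m^{1/3}\rceil$ and take expectations to obtain (7). Changing one observation changes $Z$ by at most $2/m$, so McDiarmid's inequality gives the second assertion. □

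### A.2 PROOF OF THEOREM 3

We use the following form of Assouad's lemma.

**Lemma 3.** *Let models indexed by $\tau\in\{0,1\}^k$ share a feature distribution. Let $B_1,\dots,B_k$ be disjoint sets such that, on $B_j$, the function $y_\tau$ depends on $\tau$ only through $\tau_j$. Let $\gamma_j$ be the $L_1$ distance between its two versions on $B_j$. Suppose that, whenever $\tau,\tau'$ differ in one coordinate,*
$$nE_{\mathbf x}\rho^2(s_\tau,s_{\tau'})+n_{cal}E_{\mathbf x}\rho^2(y_\tau,y_{\tau'})\le1.\tag{9}$$
*Then every estimator has error at least $\sum_j\gamma_j/16$ in some model.*

*Proof.* Affinities multiply over independent observations. By (2), (9) and $\prod_i(1-x_i)\ge1-\sum_ix_i$, neighboring data laws have affinity at least $1/2$. Le Cam's inequality gives $\int\min(dP_\tau,dP_{\tau'})\ge1/8$. The losses of any estimate on $B_j$ against the two versions sum to at least $\gamma_j$. Its expected loss on $B_j$, averaged over $\tau$, is therefore at least $\gamma_j/16$. Sum over $j$. □

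*Part (a).* Choose $(U,V)$ with $V\sim\mu$, $\mathbb E\Gamma(U,V)\le1$ and $\mathbb E|U-V|\ge\Omega(\alpha,\beta)/2$. Let $J$ be independent and uniform on $[D]$. Put
$$\mathbf x=(V,U,J),\qquad y_\tau(\mathbf x)=V+\tau_J(U-V),\qquad s_\tau=w(y_\tau).$$
The scores $w(V)$ and $V$ are $(\alpha,\beta)$-accurate in every model. The left side of (9) equals
$$D^{-1}\mathbb E\big[n\rho^2(w(U),w(V))+n_{cal}\rho^2(U,V)\big]\le\mathbb E\Gamma(U,V)\le1.$$
Lemma 3, with $B_j=\{J=j\}$, gives the lower bound $\mathbb E|U-V|/16$. The logistic form follows from
$$\operatorname{logit}y_\tau=\operatorname{logit}V+\sum_{j=1}^D\tau_j\mathbf 1\{J=j\}(\operatorname{logit}U-\operatorname{logit}V)$$
and the same identity for $s_\tau$ with $w(U),w(V)$.

To compare moduli, put $V_\tau=y_\tau(\mathbf x)$, so that $\mathbb E\Gamma(V_\tau,V)\le1$. Take any pair $(U',V_\tau)$ feasible for the modulus of model $\tau$. Realize it jointly with $V$ by drawing $U'$ from its conditional law given $V_\tau$. Since $\sqrt\Gamma$ is a metric, $\mathbb E\Gamma(U',V)\le4$. By (3),
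$$\mathbb E|U'-V_\tau|\le\mathbb E|U'-V|+\mathbb E|V-V_\tau|\le5\Omega(\alpha,\beta).$$
Exchanging $V$ and $V_\tau$ gives the reverse comparison.

*Part (b).* Split $[v_0,v_1)$ into $2k$ equal half-open intervals. At least $k$ of them, say $B_1,\dots,B_k$, have $\mu$-mass at most $1/k$. Let $\chi_j$ be the symmetric tent function on $B_j$ of height $\gamma=c_0\sqrt{k/n_{cal}}$. Since $k^3\le8n_{cal}$, its slopes are at most $1/2$ in absolute value when $c_0$ is small. Thus
$$f_\tau(t)=t+\sum_j\tau_j\chi_j(t)$$
is an increasing homeomorphism of $(0,1)$ that equals the identity outside $[v_0,v_1]$.

Let $\mathbf x\sim\mu$, $y_\tau=f_\tau(\mathbf x)$ and $s=w(\mathbf x)$. The corresponding function $w_\tau=w\circ f_\tau^{-1}$ satisfies $0<w_\tau(t)<f_\tau^{-1}(t)\le t$. It inherits continuity, monotonicity and strict monotonicity from $w$, so Regular FOP holds.

The derivative of $\phi$ is bounded above and below on $[v_0,v_1]$. The left side of (9) is therefore at most a constant times $n_{cal}\gamma^2/k=c_0^2$, and (9) holds for small $c_0$. Moreover, $\gamma_j\ge\kappa\gamma(v_1-v_0)/(4k)$. Lemma 3 gives the lower bound.

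Finally, $(U,V)\mapsto(f_\tau(U),f_\tau(V))$ is a bijection between pairs with second marginal $\mu$ and pairs whose second marginal is the law of $y_\tau$. It preserves the first term of $\Gamma$ and changes $|U-V|$ and $\rho(U,V)$ by bounded factors. By (3), the moduli are comparable. □

### A.3 PROOF OF COROLLARY 1

*Part (a).* Fit both scores by maximum likelihood. Markov's inequality, applied to the square root of the likelihood ratio, shows that a given $f\in\mathcal F$ has likelihood at least that of $s$ with probability at most
$$(E_{\mathbf x}\cos\rho(f,s))^n\le\exp(-4nE_{\mathbf x}\rho^2(f,s)/\pi^2).$$
A union bound and integration allow $\alpha^2=CD/n$. Likewise, we may take $\beta^2=CD/n_{cal}$. If $D\ge n_{cal}^{1/3}$, apply Theorem 2 and (3). Otherwise return $\widetilde y$, whose error is at most $\beta$.

*Part (b).* Fit $\widehat s$ as above. Let $\widetilde y$ maximize the likelihood over all $h\circ f$ with $f\in\mathcal F$ and $h:[0,1]\to[0,1]$ nondecreasing. This class contains $y$.

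For every probability measure, monotone functions with values in $[0,\pi/2]$ have $L_2$ bracketing entropy at most $C/u$ at radius $u$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply this to $\phi\circ h$ for each $f$, and take sines and cosines of the brackets. The resulting Hellinger bracketing entropy of the model satisfies $H(u)\le D+C/u$.

By Wong and Shen (1995, Theorem 1), there are universal $c_1,c_2,c_3>0$ with the following property. If $\int_0^{\sqrt2r}\sqrt{H(u/c_1)}\,du\le c_2\sqrt m\,r^2$, then the maximum likelihood estimator has Hellinger error at least $r$ with probability at most $4\exp(-c_3mr^2)$. Here the condition holds for all $r\ge C(\sqrt{D/m}+m^{-1/3})$. By (2), we may take $\beta^2=C(D/m+m^{-2/3})$.

If $D\ge m^{1/3}$, then $\Omega(\alpha,\beta)\le C\Omega_D$. Otherwise $\Omega(\alpha,\beta)\le\beta\le Cm^{-1/3}$. Theorem 2 finishes both cases.

*Part (c).* For a correctly specified class of this kind and any feature distribution, the estimator of Baraud and Chen (2020, Theorem 1) based on $N$ observations has expected squared Hellinger error at most $Cp(1+\log_+(N/p))/N$. Use it for both scores, apply (2), and conclude as in (a). □

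### A.4 PROOF OF THEOREM 4

The next lemma combines exponential weights (Freund and Schapire, 1997) with the balancing idea of defensive forecasting (Vovk et al., 2005). The factor two is familiar from density estimation (Bousquet et al., 2019).

**Lemma 4.** *Given a list $\mathcal L$ of $N\ge2$ functions with values in $[0,1]$ and $M$ fresh labeled observations, the procedure below returns $\bar f$ with*
$$\mathbb E\|\bar f-y\|_1\le2\min_{T\in\mathcal L}\|T-y\|_1+\sqrt{2\log N/M}.$$

*Proof.* Put $\eta=\sqrt{2\log N/M}$. In round $t$, give $T$ probability $p_t(T)\propto\exp(\eta\sum_{i<t}G_i(T))$, and let $f_t(z)$ be the smallest median of $T(z)$ under $p_t$. Let $\xi_t(T,z)$ be the sign of $f_t(z)-T(z)$. At ties, give it a common value in $[-1,1]$ that makes its $p_t$-mean zero. This is possible because $f_t(z)$ is a median. Set
$$G_t(T)=(f_t(z_t)-y_t)\,\xi_t(T,z_t),\qquad\bar f=\frac1M\sum_{t=1}^Mf_t.$$

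Under $p_t$, the variable $G_t$ has mean zero and lies in $[-1,1]$. By Hoeffding's lemma, the total unnormalized weight grows by a factor of at most $\exp(\eta^2/2)$ in each round. Hence every $T$ satisfies
$$\sum_tG_t(T)\le\frac{\log N}\eta+\frac{M\eta}2=\sqrt{2M\log N}.$$
Given the past, the expectation of $G_t(T)$ is at least
$$\|f_t-T\|_1-\|T-y\|_1\ge\|f_t-y\|_1-2\|T-y\|_1.$$
Average over $t$ and use convexity of the norm. □

Split $\mathcal D_2$ into two parts of size $M=n_{cal}/4$. Put $K=\lceil(n_{cal}/\log n_{cal})^{1/3}\rceil$ and $k=1000K$. In each coordinate, allow as thresholds the number $-1$ and the $M$ score values observed in the first part. Let $\mathcal L$ list all trees with at most $k$ leaves, allowed thresholds, and leaf values in $\{t_1,\dots,t_K\}$. Trees computing the same function are listed separately. Then $N\le(8(M+1)K)^k$.

Take the tree of Theorem 1, whose thresholds may be assumed to lie in $[-1,1]$. Lower each threshold $c$ to the largest allowed value not exceeding it. The answer to that split changes at the test point only if its coordinate is strictly the largest among those of the $M+1$ points that do not exceed $c$. By exchangeability, this has probability at most $1/(M+1)$. The expected error thus increases by at most $k/M$. Lemma 4, applied to the second part, gives error at most
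$$C\Big(\Omega(\alpha,\beta)+\frac1K+\frac KM+\sqrt{\frac{K\log n_{cal}}M}\Big),$$
which is the stated bound.

The medians can be computed by summing over trees recursively, as in Helmbold and Schapire (1997). The value $G_i(T)$ depends on $T$ only through $T(z_i)$. The unnormalized weight of $\{T:T(z)=t_j\}$ therefore has the form $\sum_T\prod_iF_i(T(z_i))$, where $z$ is included as one further point with an indicator factor.

For a possibly empty rectangle $Q$ determined by allowed thresholds, let $S(Q,l)$ be this sum over trees with exactly $l$ leaves, keeping only the factors of points in $Q$. Then
$$S(Q,1)=\sum_{j'=1}^K\prod_{z_i\in Q}F_i(t_{j'}),\qquad S(Q,l)=\sum_{\text{splits}}\ \sum_{l'=1}^{l-1}S(Q_-,l')\,S(Q_+,l-l'),$$
where $Q_-,Q_+$ are the parts of $Q$ produced by an allowed split. The required weight is $\sum_{l\le k}S([0,1]^2,l)$. The table has $\mathcal O(M^4k)$ entries, each computable in $\mathcal O(Mk)$ operations. Fitting the estimator, or evaluating it at one point, uses $\mathcal O(MK)$ such tables. □
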